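\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Elliptic free Stein kernels and the finiteness of free entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

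\begin{abstract}
We ask when the Fisher information can be dropped from the free HSI inequality of Fathi and Nelson. Suppose that a self-adjoint tuple in a tracial von Neumann algebra has a free Stein kernel $A$ with $\re A\geq c$, where $0<c\leq 1$. We show that its non-microstates entropy deficit is at most $\frac54c^{-2}\|A-1\|_{\HS}^2$, in any number of variables and even when its Fisher information is infinite. This is a case of an inequality for arbitrary kernels, which also contains the sharp free logarithmic Sobolev inequality. We further show that the non-microstates entropy is finite when there is a positive kernel with $A\in L^q$, $A^{-1}\in L^p$ and $\frac1p+\frac2q<1$.
\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Stein kernels and the HSI inequality}

Let $X=(x_1,\ldots,x_n)$ be a self-adjoint tuple in a tracial von Neumann algebra $(M,\tau)$. A free Stein kernel for $X$ is an $n\times n$ matrix $A$ over $L^2(M\bar\otimes M^{op})$ such that
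\[
\ip{X}{P(X)}=\ip{A}{[\J P](X)}
\]
for all $n$-tuples $P$ of non-commutative polynomials, where $\J$ is the Jacobian. The identity matrix is a kernel exactly when $X$ is a standard semicircular system. The free Stein discrepancy $\Sigma$ is the smallest value of $\|A-1\|_{\HS}$.

Fathi and Nelson \cite{FN17} introduced these objects and proved a free version of the HSI inequality of Ledoux, Nourdin and Peccati \cite{LNP15}:
\[
H\leq \frac{\Sigma^2}{2}\log\left(1+\frac{\Phi}{\Sigma^2}\right).
\]
Here $H$ and $\Phi$ are the non-microstates free entropy and the free Fisher information relative to the semicircular law, both normalized to vanish there. C\'ebron \cite{Ceb18} showed that $\Sigma$ dominates the Wasserstein distance, and Diez \cite{Die23} proved HSI inequalities for kernels of higher order. C\'ebron, Fathi and Mai \cite{CFM18} found that every centered tuple has a kernel, and their explicit kernel is positive and bounded.

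The HSI inequality gives no information when $\Phi=\infty$, and $\Sigma$ alone cannot control $H$ (Example \ref{ex:atom}). It uses only one feature of the kernel, however, namely its distance to the identity. A kernel is also an operator affiliated with $M_n(M\bar\otimes M^{op})$, and so it has a spectrum. Can information on this spectrum replace the Fisher information?

\subsection*{Elliptic kernels}

We call $A$ \emph{elliptic} if $\re A\geq c$ for some $c\in(0,1]$. Our first result is that an elliptic kernel gives
\[
H\leq \frac{5}{4c^2}\|A-1\|_{\HS}^2 .
\]
The kernel need not be bounded, self-adjoint or smooth, and the constant does not depend on $n$. Ellipticity does not imply finite Fisher information: Example \ref{ex:FC} has $\Phi=\infty$ and a kernel with spectrum $\{\frac23,\frac43\}$.

More generally, we allow a tuple $Y$ in place of the first $X$ in the Stein identity. For any such kernel and any $c\in(0,1]$, Theorem \ref{thm:main} states that
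\[
c\sqrt{2H}\leq \|Y-X\|_2+\kappa\|A-1\|_{\HS}+b\sqrt{2\log\left(1+\frac{\Phi}{b^2}\right)},\qquad b=\|(c-\re A)_+\|_{\HS},
\]
with $\kappa<1.57$. Thus the logarithm in the HSI inequality is needed only for the part of the kernel lying below $c$. The choice $A=1$, $c=1$ gives the free logarithmic Sobolev inequality of Biane and Speicher \cite{BS01} with its sharp constant.

Our second result allows the spectrum to reach zero. By Theorem \ref{thm:moments}, the entropy is finite if there is a positive kernel with $A\in L^q$ and $A^{-1}\in L^p$, where $\frac1p+\frac2q<1$.

The closest earlier results are those of Charlesworth and Nelson \cite[Section 4]{CN19}. The kernels, as $Y$ varies, form the domain of $\J^*$, and the Fisher information is finite when this domain contains $1$. They show that the non-microstates free entropy dimension is $n$ when $1$ is in its $L^2$-closure, and they obtain finite entropy from a rate of approximation. Our results need a single kernel and no approximation. For instance, one element of the domain with $\|A-1\|<1$ in operator norm makes the entropy finite. As an application, images of tuples of finite Fisher information under $C^1$ submersions, or under strongly monotone Sobolev maps, have finite entropy.

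\subsection*{Transport and the heat flow}

In commuting variables, a natural way to use a positive kernel is to test it against an optimal transport map, as in Serre's work on positive divergence-free tensors \cite{Ser18}. This also works for one free variable, where it gives a logarithmic dependence on $c$ (Proposition \ref{prop:1d}). For several free variables we have no such map in general. Matrix approximations may not exist \cite{JNVWY}, and when they do they need not compute the non-microstates entropy \cite{OAI26,Jek26}.

We use the free heat flow instead. The proof of the HSI inequality estimates the Fisher information at each time separately, and we compare two times. The Jacobian of the conjugate variables is a reverse martingale up to a \emph{positive} correction, whose trace is the loss of Fisher information. Ellipticity controls the pairing of the kernel with this correction. What remains involves only martingale increments of the kernel, and these are square summable.

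The positivity is a free counterpart of the matrix Riccati equation in stochastic localization and for the F\"ollmer process \cite{Eld13,ELS19}. That the Jacobian exists at almost every time is due to Dabrowski \cite[Corollary 22]{Dab14}. We include a short proof of the quantitative form that we need.

\section{Definitions and Notation}

Throughout, $M$ is a von Neumann algebra with a faithful normal tracial state $\tau$, and $X\in M^n$ is a tuple of self-adjoint operators.

\subsection{Norms and derivations}

For a tracial von Neumann algebra $N$ we put $\M(N)=M_n(N\bar\otimes N^{op})$, with the trace $\Tr B=\sum_j\tau\otimes\tau^{op}(B_{jj})$. Inner products are linear in the first variable. We write $\|\cdot\|_2$ for the norm of $L^2(N)^n$, $\|\cdot\|_{\HS}$ for the norm of $L^2(\M(N))$, and $\|\cdot\|$ for the operator norm. Elements of $L^2(\M(N))$ are regarded as affiliated operators, and $\re A=\frac12(A+A^*)$.

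The conditional expectation onto $N$ is denoted by $\E_N$. On matrices of tensors it is applied to both legs of each entry, so that it is the conditional expectation onto $\M(N)$. We set $(a\otimes b)\#z=azb$ and $(B\#Z)_i=\sum_jB_{ij}\#z_j$. This defines a $*$-representation of the matrices over the algebraic tensor product on $L^2(N)^n$.

Let $\PP$ be the algebra of polynomials in $n$ non-commuting indeterminates. The free difference quotient $\partial_j$ sends a monomial $m$ to $\sum_{m=at_jb}a\otimes b$, and $\J P=(\partial_jp_i)_{i,j}$ for $P\in\PP^n$.

\subsection{Free Stein kernels and relative free entropy}

We use the following extension, from \cite{CN19}, of the definition in \cite{FN17}.

\begin{defi}
An element $A\in L^2(\M(M))$ is a \emph{free Stein kernel for $X$ relative to} $Y\in L^2(M)^n$ if
\[
\ip{Y}{P(X)}=\ip{A}{[\J P](X)}\qquad\forall P\in\PP^n.
\]
It is \emph{elliptic} if $\re A\geq c$ for some $c>0$.
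\end{defi}

The kernels relative to the potential $V_1=\frac12\sum_jt_j^2$ in \cite{FN17} are those with $Y=X$. If $1$ is a kernel relative to some $\Xi\in L^2(W^*(X))^n$, then $\Xi$ is the tuple of \emph{conjugate variables}. In that case
\[
\Phi^*(X)=\|\Xi\|_2^2,\qquad \Phi^*(X\mid V_1)=\|\Xi-X\|_2^2,
\]
and $P(X)\mapsto[\J P](X)$ is a closable operator \cite[Section 4]{Voi98}, whose closure we denote by $\bar\J_X$. Otherwise both quantities are $+\infty$.

Let $(S_t)_{t\geq0}$ be an $n$-dimensional free Brownian motion, free from $M$, and put $X_t=X+S_t$. By the definition of Voiculescu's non-microstates free entropy $\chi^*$ \cite{Voi98}, the entropy deficit is
\begin{equation}\label{eq:H}
H(X):=\chi^*(X\mid V_1)-\chi^*(S_1\mid V_1)=\frac{\|X\|_2^2-n}{2}+\frac12\int_0^\infty\left(\Phi^*(X_t)-\frac{n}{1+t}\right)dt,
\end{equation}
where $\chi^*(X\mid V_1)=\frac12\|X\|_2^2-\chi^*(X)$. It is finite exactly when $\chi^*(X)>-\infty$. Recall that $\Phi^*(X_t)\leq n/t$. It follows from \eqref{eq:H} and monotone convergence that $H(X_\epsilon)\to H(X)$ in $[0,\infty]$ as $\epsilon\downarrow0$.

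\subsection{Semicircular calculus}\label{sec:chaos}

Let $W$ be an $n$-tuple of free centered semicircular operators of variance $h$, free from $N$. We recall the Fock space description of $W^*(N,W)$; see \cite[Section 5]{BS98} and \cite{Shl99}. There is an orthogonal decomposition $L^2(W^*(N,W))=\bigoplus_{k\geq0}\mathcal H_k$, in which $\mathcal H_0\oplus\cdots\oplus\mathcal H_k$ is the closure of the polynomials of degree at most $k$ in $W$ with coefficients in $N$. The Wick product $[a_0w_{i_1}a_1\cdots w_{i_k}a_k]$ is the projection of the indicated word onto $\mathcal H_k$. Up to a factor $h^{k/2}$ in the norm, Wick products identify $\mathcal H_k$ with $L^2(N)^{\otimes(k+1)}\otimes(\C^n)^{\otimes k}$. We grade tensors by total degree, and we use two facts.

\begin{itemize}
\item[(W1)] The derivation $\partial_{w_j}$ cuts a Wick product into two Wick products at each occurrence of $w_j$. Hence $\J_W$ lowers the degree by one, and $h\|\J_WF\|_{\HS}^2=k\|F\|_2^2$ when $F$ is homogeneous of degree $k$.
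\item[(W2)] Suppose $W=W'+W''$, where $N,W',W''$ are free and $W',W''$ are semicircular systems of variances $\theta h$ and $(1-\theta)h$. The conditional expectation onto $W^*(N,W')$ replaces $W$ by $W'$ in each Wick product. It therefore keeps different degrees orthogonal, and it multiplies squared norms in degree $k$ by $\theta^k$.
\end{itemize}

The first assertion below is Voiculescu's intertwining relation \cite{Voi00}.

\begin{lem}\label{lem:lift}
Let $Z\in N^n$ be self-adjoint, and let $F$ be an $n$-tuple of polynomials in $(Z,W)$. There is $Q\in\PP^n$, depending linearly on the polynomials defining $F$, with $\E_NF=Q(Z)$ and $\E_N\J_ZF=[\J Q](Z)$. Moreover:
\begin{itemize}
\item[(i)] If $A\in L^2(\M(N))$ is a kernel for $Z$ relative to $Y\in L^2(N)^n$, then $\ip{Y}{F}=\ip{A}{\J_ZF}$. In particular, $A$ is a kernel for $Z+W$ relative to $Y$.
\item[(ii)] If $F=P(Z+W)$, then $h\|[\J Q](Z)\|_{\HS}^2\leq\|F-\E_NF\|_2^2$.
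\end{itemize}
\end{lem}

\begin{proof}
The conditional expectation of a monomial is a sum over the non-crossing pairings of its letters from $W$. Each term is a scalar times the product of those letters from $Z$ that lie under no arc. This defines $Q$. The pairings that leave a given letter under no arc are exactly the pairs formed by a pairing to its left and a pairing to its right. This gives the formula for $\J Q$.

For (i), apply the Stein identity to $Q$. In (ii) we have $\J_ZF=\J_WF$, so $[\J Q](Z)$ is the degree zero part of $\J_WF$. By (W1), $h\|[\J Q](Z)\|_{\HS}^2$ is the squared norm of the degree one part of $F$.
\end{proof}

\begin{rem}\label{rem:reduce}
By (i), a kernel for $X$ relative to $Y$ is also a kernel for $X_\epsilon$ relative to $Y$. To bound $H(X)$ in terms of $A$, $Y$ and an $L^2$-continuous function of $X$, we may therefore assume that $\Phi^*(X)<\infty$.
\end{rem}

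We will also use Frullani's bound: if $g\geq0$ is non-increasing on $(0,\infty)$ and $\lambda>1$, then
\begin{equation}\label{eq:frullani}
\int_0^\infty\big(g(t)-g(\lambda t)\big)\frac{dt}{t}\leq g(0+)\log\lambda.
\end{equation}

\section{A Free HSI Inequality for Elliptic Kernels}\label{sec:main}

In the lemmas of this section and the next, we assume that $X$ has conjugate variables $\Xi$. The theorems do not assume this.

Let $M_t=W^*(X_t)$ and $\E_t=\E_{M_t}$. For $t<s$, Lemma \ref{lem:lift} shows that the conditional expectation onto $W^*(M,S_r:r\leq t)$ maps $M_s$ into $M_t$. Hence $\E_M\E_t\E_s=\E_M\E_s$, and by taking adjoints $\E_s\E_t\E_M=\E_s\E_M$. So for $U$ in $L^2(M)^n$ or $L^2(\M(M))$,
\begin{equation}\label{eq:mart}
\E_s\E_tU=\E_sU,\qquad \|\E_tU-\E_sU\|^2_{L^2}=\|\E_tU\|^2_{L^2}-\|\E_sU\|^2_{L^2}.
\end{equation}

The conjugate variables to $X_t$ are $\Xi_t=\E_t\Xi=t^{-1}\E_tS_t$ \cite[Proposition 3.7 and Corollary 3.9]{Voi98}. Define
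\[
\zeta_t=\E_t(\Xi-X)=(1+t)\Xi_t-X_t,\qquad I(t)=\|\zeta_t\|_2^2.
\]
The function $I$ is non-increasing, and $I(0)=\Phi^*(X\mid V_1)$. Since $\ip{\Xi_t}{X_t}=n$, we have $I(t)=(1+t)^2\Phi^*(X_t)-n(1+t)+\|X\|_2^2-n$. Thus \eqref{eq:H} becomes
\begin{equation}\label{eq:debruijn}
2H(X)=\int_0^\infty I(t)\frac{dt}{(1+t)^2}.
\end{equation}
We call $t>0$ \emph{regular} if $I$ is differentiable at $t$. Almost every $t$ is regular.

\subsection{The Jacobian of the conjugate variables}

\begin{lem}\label{lem:reg}
If $t$ is regular, then $\zeta_t\in\dom\bar\J_{X_t}$, and $K_t:=\bar\J_{X_t}\zeta_t$ satisfies $\|K_t\|_{\HS}^2\leq-I'(t)$.
\end{lem}

\begin{proof}
Let $s>t$. Approximate $\zeta_s$ in $L^2$ by polynomials in $X_s$, and apply Lemma \ref{lem:lift}(ii) with $N=M_t$ to these polynomials and their differences. We find that $\E_t\zeta_s\in\dom\bar\J_{X_t}$ and
\[
(s-t)\|\bar\J_{X_t}\E_t\zeta_s\|_{\HS}^2\leq\|\zeta_s-\E_t\zeta_s\|_2^2\leq\|\zeta_s-\zeta_t\|_2^2=I(t)-I(s).
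\]
As $s\downarrow t$ we have $\E_t\zeta_s\to\zeta_t$. The claim follows because the graph of $\bar\J_{X_t}$ is weakly closed.
\end{proof}

The map $t\mapsto K_t$ is measurable. Indeed, by \eqref{eq:mart} the maps $t\mapsto\Xi_t,\zeta_t$ are continuous off a countable set. So for each matrix $B$ of polynomial tensors, $\ip{B(X_t)}{K_t}=\ip{\J_{X_t}^*B(X_t)}{\zeta_t}$ is measurable, by the formula for the adjoint in \cite[Proposition 4.1]{Voi98}. It remains to apply the Gram--Schmidt process to a countable total family of such $B(X_t)$.

The next lemma contains the positivity on which both theorems rest.

\begin{lem}\label{lem:pos}
Let $t<s$ be regular, and put $\Gamma=(1+t)\E_sK_t-(1+s)K_s$. For every matrix $B$ of polynomial tensors in $X_s$,
\begin{equation}\label{eq:cov}
\ip{B}{\Gamma}=\ip{B\#(\zeta_t-\zeta_s)}{\zeta_t-\zeta_s}.
\end{equation}
Consequently $\Gamma\geq0$ and $\Tr\Gamma=I(t)-I(s)$.
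\end{lem}

\begin{proof}
Put $W=X_s-X_t$ and $h=s-t$. On polynomials in $(X_t,W)$ consider the derivations
\[
D_j=(1+t)\partial_{x_{t,j}}+h\,\partial_{w_j}.
\]
They act as $(1+t)\partial_j$ on polynomials in $X_t$, and as $(1+s)\partial_j$ on polynomials in $X_s$. By freeness, the conjugate variables to $(X_t,W)$ are $(\Xi_t,W/h)$. Hence $\tau\otimes\tau(D_jf)=\tau(\eta_jf)$, where
\[
\eta=(1+t)\Xi_t+W=\zeta_t+X_s.
\]
Apply this to $a^*fb^*$, with $a$ and $b$ polynomials in $X_s$. The Leibniz rule gives
\[
\ip{D_jf}{a\otimes b}=\ip{f}{a\eta_jb}-\tau\Big(f\big[b^*(\tau\otimes\mathrm{id})(D_ja^*)+(\mathrm{id}\otimes\tau)(D_jb^*)a^*\big]\Big),
\]
and the element in square brackets lies in $M_s$. Therefore there is $R\in M_s^n$, depending on $B$, such that
\[
\ip{B}{(D_jf_i)_{i,j}}=\ip{B\#\zeta_t+R}{F}
\]
for every tuple $F=(f_i)$ of polynomials in $(X_t,W)$. By Lemma \ref{lem:reg} we may let $F$ tend to $\zeta_t$ in the graph norm of $\bar\J_{X_t}$, or to $\zeta_s$ in that of $\bar\J_{X_s}$. Subtracting the two limits gives
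\[
\ip{B}{\Gamma}=\ip{B\#\zeta_t+R}{\zeta_t-\zeta_s}.
\]
Since $\zeta_t-\zeta_s$ is orthogonal to $L^2(M_s)^n$, which contains $B\#\zeta_s+R$, this is \eqref{eq:cov}.

In particular $\ip{B^*B}{\Gamma}=\|B\#(\zeta_t-\zeta_s)\|_2^2\geq0$. By Kaplansky's density theorem, $\ip{B^*B}{\Gamma}\geq0$ for all $B\in\M(M_s)$, so $\Gamma\geq0$. Taking $B=1$ gives the trace.
\end{proof}

\subsection{Removing the Fisher information}

It is convenient to use the time variable $r=t/(1+t)\in(0,1)$, for which $dr=(1+t)^{-2}dt$. In integrals over $r$, the letter $t$ stands for $r/(1-r)$. Put $\ell(r)=(1+t)\sqrt{-I'(t)}$, so that $(1+t)\|K_t\|_{\HS}\leq\ell(r)$ and $\ell(r)^2=-\frac{d}{dr}I(t)$. Since $I$ is non-negative and non-increasing, $\int_r^1\ell^2\leq I(t)$. Together with \eqref{eq:debruijn}, this gives
\begin{equation}\label{eq:ell}
\int_0^1\ell(r)^2\,dr\leq\Phi^*(X\mid V_1),\qquad \int_0^1r\,\ell(r)^2\,dr\leq\int_0^1I(t)\,dr=2H(X).
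\end{equation}
Set $\kappa=\frac43\sqrt{\log4}$.

\begin{lem}\label{lem:key}
Let $U\in L^2(\M(M))$ satisfy $\re U\leq\theta$ for some $\theta\geq0$. Then
\[
\int_0^1\re\ip{U}{K_t}\,dr\leq2\theta H(X)+\kappa\|U\|_{\HS}\sqrt{2H(X)}.
\]
\end{lem}

\begin{proof}
For $r\in(0,1)$ put
\[
f(r)=(1+t)\re\ip{U}{K_t}-\theta I(t),\qquad g(r)=\|\E_tU\|_{\HS}^2,
\]
and let $f=g=0$ on $[1,\infty)$. The function $f$ is integrable by \eqref{eq:ell}. For regular $t<s$, \eqref{eq:mart} gives
\[
(1+t)\ip{U}{K_t}-(1+s)\ip{U}{K_s}=(1+t)\ip{\E_tU-\E_sU}{K_t}+\ip{U}{\Gamma}.
\]
By Lemma \ref{lem:pos}, $\re\ip{U}{\Gamma}\leq\theta\Tr\Gamma=\theta(I(t)-I(s))$. It follows that for almost every $r<\frac14$,
\begin{equation}\label{eq:twotimes}
f(r)-f(4r)\leq\sqrt{g(r)-g(4r)}\;\ell(r).
\end{equation}
For almost every $r\in[\frac14,1)$ the same bound holds by the Cauchy--Schwarz inequality.

The weight $w(r)=\frac43-\frac{16}{15}r$ satisfies $0\leq w\leq\frac43$ and $w(r)-\frac14w(r/4)=1-r$ on $[0,1]$. Integrating \eqref{eq:twotimes} against $w$, and using \eqref{eq:frullani} and \eqref{eq:ell}, we obtain
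\[
\int_0^1(1-r)f(r)\,dr\leq\frac43\left(\int_0^1\frac{g(r)-g(4r)}{r}\,dr\right)^{1/2}\left(\int_0^1r\,\ell(r)^2dr\right)^{1/2}\leq\kappa\|U\|_{\HS}\sqrt{2H(X)}.
\]
Finally $(1-r)(1+t)=1$, so $\re\ip{U}{K_t}\leq(1-r)f(r)+\theta I(t)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $X\in M^n$ be self-adjoint, and let $A$ be a free Stein kernel for $X$ relative to $Y$. Let $0<c\leq1$ and $b=\|(c-\re A)_+\|_{\HS}$. Then
\[
c\sqrt{2H(X)}\leq\|Y-X\|_2+\kappa\|A-1\|_{\HS}+b\sqrt{2\log\left(1+\frac{\Phi^*(X\mid V_1)}{b^2}\right)}.
\]
When $b=0$ the last term is omitted, whether or not $\Phi^*(X\mid V_1)$ is finite.
\end{thm}

\begin{proof}
Write $\Phi=\Phi^*(X\mid V_1)$ and $D=2H(X)$. We may assume $\Phi<\infty$. Indeed, if $b>0$ and $\Phi=\infty$ the right side is infinite, and if $b=0$ we use Remark \ref{rem:reduce}. Then $D\leq\Phi$ by \eqref{eq:debruijn}. Since $b\leq\|A-1\|_{\HS}$ and $\kappa>1$, we may also assume $D>b^2$.

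Let $G=(c-\re A)_+$ and $U=1-A-G$. Then $\re U=1-\max(\re A,c)\leq1-c$. Moreover $\|U\|_{\HS}\leq\|A-1\|_{\HS}$, because $|1-\max(x,c)|\leq|1-x|$ and the imaginary parts of $U$ and $1-A$ agree.

The matrix $1-A$ is a kernel for $X$ relative to $\Xi-Y$. By Lemma \ref{lem:lift}(i),
\[
\ip{\Xi-X}{P(X_t)}=\ip{U+G}{[\J P](X_t)}+\ip{Y-X}{P(X_t)}\qquad\forall P\in\PP^n.
\]
For regular $t$, let $P(X_t)$ tend to $\zeta_t$ in the graph norm. We get
\[
I(t)\leq\re\ip{U}{K_t}+b\,\ell(r)+\|Y-X\|_2\sqrt{I(t)}.
\]
Integrate in $r$ and apply Lemma \ref{lem:key} with $\theta=1-c$:
\[
cD\leq\big(\|Y-X\|_2+\kappa\|A-1\|_{\HS}\big)\sqrt D+b\int_0^1\ell(r)\,dr.
\]
With $\epsilon=D/\Phi$, the bounds \eqref{eq:ell} give
\[
\left(\int_0^1\ell\,dr\right)^2\leq\int_0^1\frac{dr}{r+\epsilon}\int_0^1(r+\epsilon)\ell^2\,dr\leq2D\log\left(1+\frac\Phi D\right).
\]
Now divide by $\sqrt D$ and, if $b>0$, use $D>b^2$.
\end{proof}

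Since $\kappa^2/2=\frac{16}{9}\log2<\frac54$, we obtain the inequality announced in the abstract.

\begin{cor}\label{cor:HS}
If $X$ has an elliptic free Stein kernel relative to some $Y$, then $\chi^*(X)>-\infty$. If $A$ is a kernel relative to $Y=X$ and $\re A\geq c$ with $0<c\leq1$, then
\[
H(X)\leq\frac{5}{4c^2}\|A-1\|_{\HS}^2 .
\]
\end{cor}

\begin{rem}
With $A=1$, $Y=\Xi$ and $c=1$, the theorem reads $2H(X)\leq\Phi^*(X\mid V_1)$. Combining this with the case $Y=X$, $c=1$ recovers the free HSI inequality up to a universal constant. The number $\frac54$ in the corollary cannot be lowered below $\frac14$. To see this, take $X=\sqrt a\,S_1$ and $A=a$, for which $H(X)=\frac n2(a-1-\log a)$, and let $a\downarrow1$.
\end{rem}

\section{Kernels with negative moments}

So far we have used only the trace of the product $K_t(\E_tA)^*$. To treat kernels whose spectrum reaches zero, we need to insert a weight. We keep the notation of Section \ref{sec:main}. Let $A$ be a kernel for $X$ relative to $Y$, and put
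\[
A_t=\E_tA,\qquad g(t)=\|A_t\|_{\HS}^2,\qquad e(t,s)=\left(\frac{g(t)-g(s)}{s-t}-g'(s)\right)^{1/2}.
\]
No derivative of the weight appears in the following estimate.

\begin{lem}\label{lem:local}
Let $t<s$ be regular, with $g$ differentiable at $s$. For every $B\in\M(M_s)$,
\[
\big|\ip{A_t}{BK_t}-\ip{A_s}{BK_s}\big|\leq\|B\|\sqrt{I(t)}\,\big(\|Y\|_2+e(t,s)\big).
\]
\end{lem}

\begin{proof}
We use Section \ref{sec:chaos} with $N=M_t$, $W=X_s-X_t$ and $h=s-t$. Decompose $u=A_t-A_s$ by degree as $\sum_ku_k$. For $k\geq1$, the degree $k$ part of $A_s$ is $-u_k$.

Let $0<\theta<1$ and $v=t+\theta h$, and let $\E$ be the conditional expectation onto $W^*(M_t,X_v-X_t)$. It fixes $A_v$, so by (W2) and \eqref{eq:mart},
\[
\sum_{k\geq1}(1-\theta^k)\|u_k\|_{\HS}^2=\|A_s-\E A_s\|_{\HS}^2\leq\|A_s-A_v\|_{\HS}^2=g(v)-g(s).
\]
Dividing by $1-\theta$ and letting $\theta\uparrow1$ gives $\sum_kk\|u_k\|_{\HS}^2\leq-hg'(s)$. Hence $\sum_k(k+1)\|u_k\|_{\HS}^2\leq h\,e(t,s)^2$. By (W1) and the Cauchy--Schwarz inequality, every tuple $F$ of polynomials in $(X_t,W)$ satisfies
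\begin{equation}\label{eq:skorokhod}
|\ip{u}{\J_WF}|\leq e(t,s)\|F\|_2.
\end{equation}

By Kaplansky's density theorem, we may assume that $B$ is a matrix of polynomial tensors in $X_s$. Take $F=B\#Z$, where $Z=P(X_t)-Q(X_s)$ and $P,Q\in\PP^n$. Then
\[
\J_{X_t}F-\J_WF=B[\J P](X_t),\qquad \J_WF=-B[\J Q](X_s)+\Theta(Z),
\]
where $\Theta(Z)$ collects the terms in which the derivative falls on $B$. Its entries are finite sums of tensors $a\otimes a'z_ja''$ and $az_ja'\otimes a''$, with fixed $a,a',a''\in M_s$. So $\Theta$ is $L^2$-continuous, and $\ip{A_s}{\Theta(Z)}=0$ whenever $\E_sZ=0$.

By Lemma \ref{lem:lift}(i), $A_t$ is a kernel for $X_t$ relative to $\E_tY$, and a second application gives $\ip{\E_tY}{F}=\ip{A_t}{\J_{X_t}F}$. Therefore
\[
\ip{A_t}{B[\J P](X_t)}-\ip{A_s}{B[\J Q](X_s)}=\ip{\E_tY}{F}-\ip{u}{\J_WF}-\ip{A_s}{\Theta(Z)}.
\]
Let $P(X_t)\to\zeta_t$ and $Q(X_s)\to\zeta_s$ in the graph norms. The last term tends to zero. By Lemma \ref{lem:pos},
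\[
\|F\|_2^2\to\ip{B^*B}{\Gamma}\leq\|B\|^2\Tr\Gamma\leq\|B\|^2I(t).
\]
The claim now follows from \eqref{eq:skorokhod}.
\end{proof}

Fix $p,q\in(1,\infty)$ with $\frac1p+\frac2q<1$. Below, $C$ and $C'$ denote positive constants that depend only on $p$ and $q$. Put
\[
\varphi(x)=x^q+x^{-p},\qquad d(y,x)=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)=\int_x^y\varphi''(z)(y-z)\,dz.
\]
For $j\geq0$, let $\psi_j$ be the function on $(0,\infty)$ that is constant on $[1,\infty)$, is affine on each $[2^{-i-1},2^{-i}]$, and satisfies $\psi_j(2^{-i})=\delta_{ij}$ for $i\geq0$. Then $\sum_j\psi_j=1$. Put $\beta_j(x)=\psi_j(x)/x$, and note that $0\leq\beta_j\leq2^{j+1}$.

\begin{lem}\label{lem:scalar}
There is $\alpha\in(0,p/2)$ such that for all $j\geq0$ and $x,y>0$,
\[
(\psi_j(y)-\beta_j(x)y)^2\leq C4^{-\alpha j}d(y,x).
\]
\end{lem}

\begin{proof}
Let $\gamma=(p+1)\frac{q-2}{q-1}$. The condition on $p$ and $q$ gives $2<\gamma<p+1$, and we take $\alpha=(\gamma-2)/2$. Since $\psi_j$ is $2^{j+1}$-Lipschitz,
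\[
|\psi_j(y)-\beta_j(x)y|=|\psi_j(y)-\psi_j(x)-\beta_j(x)(y-x)|\leq2^{j+2}|y-x|.
\]
This settles the case $j=0$, because $\inf\varphi''>0$. Let $j\geq1$.

Suppose first that $x\leq2^{2-j}$. It is enough to show that $x^{-\gamma}(y-x)^2\leq Cd(y,x)$. If $y\leq2x$, this holds because $x^{-\gamma}\leq Cx^{-p-2}\leq C'\varphi''$ between $x$ and $y$. If $y>2x$, integrating over $[x,\frac32x]$ and over $[\frac12y,y]$ gives $x^{-p-1}y\leq Cd(y,x)$ and $y^q\leq Cd(y,x)$. The geometric mean of these two bounds with weights $\frac{q-2}{q-1}$ and $\frac1{q-1}$ is $x^{-\gamma}y^2\leq Cd(y,x)$.

Suppose now that $x>2^{2-j}$. The left side is then $\psi_j(y)^2\leq1$, and it vanishes unless $y\leq2^{1-j}<x/2$. In that case, integrating over $[y,2y]$ gives $2^{jp}\leq Cy^{-p}\leq C'd(y,x)$.
\end{proof}

\begin{thm}\label{thm:moments}
Let $p,q\in(1,\infty)$ satisfy $\frac1p+\frac2q<1$. Suppose that the self-adjoint tuple $X$ has a positive injective free Stein kernel $A$ relative to $Y$, with $\Tr(A^q+A^{-p})<\infty$. Then $\chi^*(X)>-\infty$. More precisely,
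\[
H(X)\leq C\left(\|X\|_2^2+\|Y\|_2^2+\Tr(A^q+A^{-p})\right),
\]
where $C$ depends only on $p$ and $q$.
\end{thm}

\begin{proof}
By Remark \ref{rem:reduce}, we may assume $\Phi^*(X)<\infty$. Let $G_0=\Tr\varphi(A)$ and $G(t)=\Tr\varphi(A_t)$, with $\varphi(0)=\infty$.

We compare $A_t$ and $A_s$, for $t<s$, through Connes' joint distribution \cite[Section I]{Con76}. Let $\nu$ be the joint spectral measure, at the vector $1$, of left multiplication by $A_s$ and right multiplication by $A_t$. Thus $\nu(E\times F)=\Tr(1_E(A_s)1_F(A_t))$. Since $\E_sA_t=A_s$, we have $\int k(x)y\,d\nu=\int k(x)x\,d\nu$ for every Borel function $k\geq0$. Jensen's inequality gives $G(s)\leq G(t)$, and in the same way $G(t)\leq G_0$. In particular each $A_t$ is injective.

As $x|\varphi'(x)|\leq C\varphi(x)$, the function $\varphi'(x)(y-x)$ is $\nu$-integrable with integral zero. So $\int d(y,x)\,d\nu=G(t)-G(s)$, and Lemma \ref{lem:scalar} yields
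\begin{equation}\label{eq:weights}
\|\psi_j(A_t)-\beta_j(A_s)A_t\|_{\HS}^2=\int(\psi_j(y)-\beta_j(x)y)^2\,d\nu\leq C4^{-\alpha j}\big(G(t)-G(s)\big).
\end{equation}
From $\psi_j^2\leq C2^{-jp}\varphi$ and $x^2\leq\varphi(x)$ we also have
\begin{equation}\label{eq:crude}
\|\psi_j(A_t)\|_{\HS}^2\leq C4^{-\alpha j}G_0,\qquad g(t)\leq G_0.
\end{equation}

Put $m_j(t)=\re\ip{\psi_j(A_t)}{K_t}$. By \eqref{eq:weights} and Lemma \ref{lem:local} with $B=\beta_j(A_s)$,
\begin{equation}\label{eq:mj}
m_j(t)-m_j(s)\leq C2^{-\alpha j}\sqrt{G(t)-G(s)}\,\|K_t\|_{\HS}+2^{j+1}\sqrt{I(t)}\,\big(\|Y\|_2+e(t,s)\big).
\end{equation}
To compensate for the factor $2^{j+1}$, we take the two times further apart as $j$ grows. Let $s=\lambda t$ with $\lambda=16^{j+1}$, and write
\[
\left(1-\frac1\lambda\right)\int_0^1m_j(t)\,dt=\int_0^{1/\lambda}\big(m_j(t)-m_j(\lambda t)\big)\,dt+\int_{1/\lambda}^1m_j(t)\,dt.
\]
Let $D=\int_0^1I(t)\,dt<\infty$. Lemma \ref{lem:reg} gives $\int_0^1t\|K_t\|_{\HS}^2\,dt\leq D$, and \eqref{eq:frullani} gives
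\[
\int_0^{1/\lambda}\big(G(t)-G(\lambda t)\big)\frac{dt}t\leq G_0\log\lambda,\qquad \int_0^{1/\lambda}e(t,\lambda t)^2\,dt\leq G_0\left(\frac{\log\lambda}{\lambda-1}+\frac1\lambda\right).
\]
We use \eqref{eq:mj} on $(0,1/\lambda)$ and \eqref{eq:crude} on $(1/\lambda,1)$. The Cauchy--Schwarz inequality then gives
\[
\int_0^1m_j(t)\,dt\leq C\sqrt{j+1}\,\big(2^{-\alpha j}+2^{-j}\big)\big(\sqrt{G_0}+\|Y\|_2\big)\sqrt D.
\]

These bounds are summable in $j$. The partial sums of $\sum_jm_j(t)$ are dominated by $\sqrt n\|K_t\|_{\HS}$, which is integrable on $(0,1)$. They converge to
\[
\re\ip{1}{K_t}=\re\ip{\Xi_t}{\zeta_t}=I(t)+\re\ip{X}{\zeta_t}.
\]
Hence $D\leq\big(\|X\|_2+C\sqrt{G_0}+C\|Y\|_2\big)\sqrt D$. Finally $2H(X)=\int_0^1I(\frac r{1-r})\,dr\leq D$, because $I$ is non-increasing.
\end{proof}

\section{Examples of elliptic free Stein kernels}

A change of variables acts on kernels by multiplication with its Jacobian. Our hypotheses involve no derivatives of the kernel, so one derivative of the change of variables is enough.

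\begin{ex}[$C^1$ submersions]
Let $Z$ be a self-adjoint $m$-tuple with a bounded elliptic kernel $A_0$ relative to some tuple. For instance, $A_0=1$ if $\Phi^*(Z)<\infty$. Let $X$ be a self-adjoint $n$-tuple. Suppose there are $n$-tuples $F_k$ of polynomials such that $F_k(Z)\to X$ and $[\J F_k](Z)\to T$ in operator norm, and that $TT^*$ is invertible. We claim that $X$ has a bounded elliptic kernel, so that $\chi^*(X)>-\infty$.

After taking a conditional expectation, we may assume that $A_0$ has entries in $W^*(Z)\bar\otimes W^*(Z)^{op}$. Let $B=[\J F_l](Z)$ for a fixed $l$. The domain of the adjoint of $(\partial_1,\ldots,\partial_m)$ is stable under left multiplication by polynomial tensors \cite[Lemma 2.9]{CN19}. So there is $Y$ with $\ip{Y}{Q(Z)}=\ip{BA_0}{[\J Q](Z)}$ for all $n$-tuples $Q$ of polynomials. Take $Q=P\circ F_k$ and let $k\to\infty$. The chain rule gives
\[
\ip{Y}{P(X)}=\ip{BA_0}{[\J P](X)\,T}=\ip{BA_0T^*}{[\J P](X)}.
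\]
For large $l$ the kernel $BA_0T^*$ is close in norm to $TA_0T^*$, whose real part is bounded below by a positive constant.
\end{ex}

\begin{ex}[Monotone Sobolev maps]\label{ex:monotone}
Let $Z$ be a self-adjoint $n$-tuple with conjugate variables $\Xi_Z$. Let $X\in W^*(Z)^n\cap\dom\bar\J_Z$ be self-adjoint, and put $T=\bar\J_ZX$. The closure of a real derivation obeys the Leibniz rule on the bounded elements of its domain \cite{DL92}, so $\bar\J_ZP(X)=[\J P](X)\,T$. Hence $T^*$ is a kernel for $X$ relative to $\Xi_Z$.

It follows that $\chi^*(X)>-\infty$ if $\re T\geq c>0$, and also if $T$ is positive and satisfies the conditions of Theorem \ref{thm:moments}. When $Z$ is a standard semicircular system and $\re T\geq c$ with $0<c\leq1$, Theorem \ref{thm:main} gives
\[
\sqrt{2H(X)}\leq\frac1c\left(\|X-Z\|_2+\kappa\|\bar\J_Z(X-Z)\|_{\HS}\right).
\]
\end{ex}

\begin{ex}[Tuples without microstates]
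Corollary \ref{cor:HS} is false for the microstates free entropy $\chi$. By \cite{JNVWY}, there is a centered self-adjoint tuple $Z$ with no matrix approximations. For small $t>0$ the same is true of $Z+S_t$, since approximability passes to limits in law of bounded tuples. Thus $\chi(Z+S_t)=-\infty$. On the other hand, let $A\geq0$ be the kernel for $Z$ from \cite[Theorem 2.1]{CFM18}. By Lemma \ref{lem:lift}(i) and semicircular integration by parts, $A+t$ is an elliptic kernel for $Z+S_t$ relative to $Z+S_t$.
\end{ex}

\section{One-dimensional case}

Let $\mu$ be a compactly supported probability measure on $\R$, and let $\sigma$ be the standard semicircular law. Write $\tilde f(x,y)=\frac{f(x)-f(y)}{x-y}$, with $\tilde f(x,x)=f'(x)$. A free Stein kernel with $Y=X$ is a function $A\in L^2(\mu\otimes\mu)$ such that
\begin{equation}\label{eq:1d}
\int xf(x)\,d\mu=\iint A\tilde f\,d\mu\,d\mu
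\end{equation}
for all polynomials $f$, and hence for all $f\in C^1(\R)$. Up to an additive constant, $\chi^*(\mu)=\iint\log|x-y|\,d\mu\,d\mu$. The first example shows that some quantitative non-degeneracy is needed in both theorems.

\begin{ex}\label{ex:atom}
Let $\mu=(1-\epsilon)\sigma+\epsilon\delta_0$ with $0<\epsilon<1$. Then $A=(1-\epsilon)^{-1}1_{\{xy\neq0\}}$ is a positive bounded kernel with $\|A-1\|_{\HS}^2=2\epsilon$, but $\chi^*(\mu)=-\infty$.

Injectivity is not enough either. Let $s$ be standard semicircular and let $f'(u)=e^{-1/u^2}$. As in Example \ref{ex:monotone}, $\tilde f$ is a kernel for $f(s)$ relative to $s$. It satisfies $0<\tilde f(u,v)\leq\exp(-\max(|u|,|v|)^{-2})$ almost everywhere. Hence $\chi^*(f(s))=\chi^*(s)+\iint\log\tilde f\,d\sigma\,d\sigma=-\infty$.
\end{ex}

The second example shows that Corollary \ref{cor:HS} applies in cases where the logarithmic Sobolev and HSI inequalities are vacuous.

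\begin{ex}\label{ex:FC}
Let $\pi$ be the Fuss--Catalan law of parameter $\frac32$ \cite{Mlo10}. It is compactly supported in $[0,\infty)$, and its moment series $B(z)=\sum_km_kz^k$ satisfies $B=1+zB^{3/2}$. By analytic continuation, this equation holds for $B(-u)=\int(1+ux)^{-1}d\pi$ and all $u>0$. Thus $B(-u)\sim u^{-2/3}$ as $u\to\infty$, and in particular $\pi(\{0\})=0$.

The law $\pi$ has no density $\rho\in L^3$. Otherwise H\"older's inequality would give
\[
B(-u)\leq\|\rho1_{[0,\delta]}\|_3\,(2/u)^{2/3}+(u\delta)^{-1}
\]
for every $\delta>0$, so that $B(-u)=o(u^{-2/3})$. Finite free Fisher information requires a density in $L^3$ \cite[Chapter 8]{MS17}. Hence the symmetrization $\mu_0$ of $\pi$ has $\Phi^*(\mu_0)=\infty$.

Let $B_0$ and $B_1$ be the even and odd parts of $B$. Both $B(z)$ and $B(-z)$ solve $(B-1)^2=z^2B^3$. Subtracting the two equations and dividing by $B(z)-B(-z)$ gives
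\[
B_0-1=\frac{z^2}{2}\left(3B_0^2+B_1^2\right).
\]
The coefficient of $z^{k+1}$ in this identity is \eqref{eq:1d} for $\mu_0$, with $f(x)=x^k$ and the kernel $\frac12(3+\sgn x\sgn y)$. Dilating by $\sqrt{2/3}$, we obtain a law of variance one and infinite free Fisher information with the kernel
\[
A(x,y)=1+\tfrac13\sgn x\,\sgn y.
\]
\end{ex}

In one variable, monotone transport gives a better dependence on the small values of $A$. The argument follows the transport proofs of Ledoux and Popescu \cite{LP09}.

\begin{prop}\label{prop:1d}
If $A\geq0$ satisfies \eqref{eq:1d}, then $H(\mu)\leq\iint(A-1-\log A)\,d\mu\,d\mu$.
\end{prop}

\begin{proof}
We may assume that the right side is finite, so that $A>0$ almost everywhere. Testing \eqref{eq:1d} on $\arctan(k(x-a))$ shows that $kA(a,a)\mu(\{a\})^2$ is bounded in $k$. So $\mu$ has no atoms, and there is a bounded continuous non-decreasing map $T$ that sends $\mu$ to $\sigma$.

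Put $v=\int x^2d\mu=\iint A\,d\mu\,d\mu$. Testing \eqref{eq:1d} on mollifications of $T$ and using Fatou's lemma, we get
\[
\iint A\tilde T\,d\mu\,d\mu\leq\int xT(x)\,d\mu\leq\frac{v+1}2.
\]
Integrating $\log|T(x)-T(y)|\leq\log|x-y|+A\tilde T-1-\log A$ therefore gives
\[
\chi^*(\sigma)-\chi^*(\mu)\leq\frac{v-1}2-\iint\log A\,d\mu\,d\mu.
\]
It remains to add $\frac{v-1}2$ to both sides.
\end{proof}

We do not know whether $H(X)\leq\Tr(A-1-\log A)$ holds for positive kernels with $Y=X$ when $n\geq2$.

\end{document}
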